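# Below the Harmonic Bound: A Randomized $(\ln b-(1-o(1))\ln\ln\ln b)$-Approximation for the Minimum Labeling Spanning $k$-Forest Problem

Claude

*Autonomous unpublished manuscript*

**RESUMO**

Quando cada rótulo aparece em no máximo $b$ arestas, o algoritmo guloso para o problema da $k$-floresta geradora minimamente rotulada tem fator de aproximação $H_b$. Para $b$ suficientemente grande e rótulos de custo unitário, obtemos um algoritmo probabilístico polinomial com fator $\ln b-(1-o(1))\ln\ln\ln b$, para todo $k$.

**PALAVRAS CHAVE.** Florestas Geradoras. Algoritmos Aproximativos. Arredondamento Probabilístico.

**ABSTRACT**

When each label appears on at most $b$ edges, the greedy algorithm for the minimum labeling spanning $k$-forest problem has approximation factor $H_b$. For sufficiently large $b$ and unit label costs, we give a randomized polynomial-time algorithm with factor $\ln b-(1-o(1))\ln\ln\ln b$, for every $k$. The saving over $H_b$ is therefore unbounded. The same factor holds for spanning a rational vector space with the fewest given subspaces of dimension at most $b$.

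**KEYWORDS.** Spanning Forests. Approximation Algorithms. Randomized Rounding.

**Paper topics:** Discrete Optimization, Graph Algorithms.

## 1. Introduction

Let $G=(V,E,L,\ell)$ be an edge-labeled graph (ELG), where $\ell:E\to L$ assigns the labels, and suppose that $G$ has at most $k$ components. The minimum labeling spanning $k$-forest problem (MSLkFP) asks for the fewest labels whose edges contain a spanning forest with at most $k$ components. We write $\mathrm{OPT}$ for this number and $b$ for the largest number of edges sharing a label.

The problem is due to [Corrêa and Campêlo, 2024], and [Corrêa and Campêlo, 2025] gives a greedy algorithm with factor $H_b=\sum_{i\le b}1/i$. We obtain the factor

$$\rho(b)=\ln b-\ln\ln\ln b+5\ln\ln\ln\ln b+O(1).$$

Our algorithm is randomized and runs in polynomial time even when $b$ and $k$ are part of the input. The improvement is asymptotic: it requires $b$ to exceed a very large absolute constant.

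## 2. Related Work

The case $k=1$ was introduced in [Chang and Leu, 1997]. Its greedy algorithm, the Maximum Vertex Covering Algorithm (MVCA), was analyzed in [Krumke and Wirth, 1998], [Wan et al., 2002] and [Xiong et al., 2005]. The last analysis was later extended to forests.

**Theorem 2.1** (Corrêa and Campêlo [2025])**.** *For every $k$, the generalized MVCA has approximation factor $H_b$, and this bound on its performance is tight.*

For $k=1$, the problem is polynomial when $b=2$ and APX-hard when $b\ge3$ [Brüggemann et al., 2003]. The best published factor that we know is $H_b-1/6$ [Hassin et al., 2007].

If parallel edges are allowed, unweighted set cover with sets of size at most $b$ is a special case. Its known factors include $H_b-1/2$ [Duh and Fürer, 1997] and, asymptotically, $H_b-0.6402$ [Fürer and Yu, 2011]. Achieving $\ln b-O(\ln\ln b)$ is hard [Trevisan, 2001], and [Gupta et al., 2023] asks where the threshold lies. All these upper bounds are within an additive constant of $\ln b$, so $\rho(b)$ is smaller for large $b$.

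We borrow several ideas:

- Our relaxation is a covering version of Brascamp–Lieb scaling [Garg et al., 2018].
- Covering by sampled operators goes back to [Ahlswede and Winter, 2002].
- Section 5.3 measures almost commuting operators in sequence, an idea found for instance in [Hastings, 2009].
- The tuple weights of Section 5.5 are inspired by the nibble method [Rödl, 1985].

## 3. Mathematical Programming Model

We identify a subspace with the orthogonal projection onto it. The Frobenius norm is $\|\cdot\|$, the trace norm is $\|\cdot\|_1$, and $\preceq$ is the semidefinite order.

**Definition 3.1.** *An instance of subspace cover consists of rational subspaces $U_l\subseteq\mathbb R^r$, $l\in L$, of dimension at most $b$, that together span $\mathbb R^r$. The goal is to span $\mathbb R^r$ with the fewest of them.*

The MSLkFP reduces to this problem by random truncation of a linear matroid, as in [Marx, 2009]. We may assume $r=|V|-k\ge1$.

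**Lemma 3.1.** *Let $T$ be an $r\times|V|$ matrix with independent uniform entries in $\{1,\dots,100r\}$, and let $U_l=\operatorname{span}\{T(e_u-e_v):\ell(uv)=l\}$. Every label set that spans $\mathbb R^r$ is feasible for the MSLkFP. With probability at least $0.99$, some optimal label set spans $\mathbb R^r$.*

*Proof.* The edges of a spanning label set have rank at least $r$, so they leave at most $k$ components. Conversely, an optimal solution contains a forest with $r$ edges. The determinant of their images is a nonzero polynomial of degree $r$ in $T$, and the Schwartz–Zippel lemma applies. ∎

**Definition 3.2.** *A fractional cover of value $X$ is a vector $x\ge0$ with $\sum_l x_l=X$ for which, after an invertible linear change of coordinates, there are symmetric matrices $B_l$ satisfying*

$$0\preceq B_l\preceq I,\qquad \operatorname{range}B_l\subseteq U_l,\qquad \sum_l x_lB_l=I. \tag{1}$$

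Taking traces gives $r\le bX$. The algorithm uses only $x$. The coordinates and the matrices $B_l$ are needed only in the analysis.

**Lemma 3.2.** *A fractional cover with $1\le X\le(1+1/b)\mathrm{OPT}$ can be computed in polynomial time.*

*Proof.* Let the columns of the integer matrix $M_l$ be a basis of $U_l$. Suppose first that $\mathrm{OPT}$ is known, and put $\alpha=1/(10b)$ and $X=(1+10\alpha)\mathrm{OPT}$. Starting from $Y=I$, maintain

$$w_l=\frac{\det(M_l^TYM_l)}{\det(M_l^TM_l)},\qquad x_l=\frac{Xw_l}{\sum_{l'}w_{l'}},\qquad P_l=M_l(M_l^TYM_l)^{-1}M_l^T.$$

Stop if $\sum_l x_lP_l\succeq Y^{-1}$. In that case $\Pi_l=Y^{1/2}P_lY^{1/2}$ projects onto $Y^{1/2}U_l$, and $T=\sum_l x_l\Pi_l\succeq I$. Thus $B_l=T^{-1/2}\Pi_lT^{-1/2}$ satisfies (1) after the change of coordinates $T^{-1/2}Y^{1/2}$.

Otherwise, Gaussian elimination finds $z$ with $\sum_l x_lz^TP_lz<z^TY^{-1}z$. Both quadratic forms have operator norm at most $X$. After scaling $z$ and rounding it to a fixed grid of inverse-polynomial mesh, we have

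$$\theta:=z^TY^{-1}z\in[\alpha/2,\alpha],\qquad \sum_l x_lz^TP_lz\le(1+\alpha)\theta.$$

Replace $Y$ by $Y+zz^T$. This multiplies $\det Y$ by $1+\theta$ and $w_l$ by $1+z^TP_lz$. Hence the potential $\ln\det Y-\mathrm{OPT}\ln\sum_lw_l$ increases by at least

$$(1-\alpha)\theta-\frac{1+\alpha}{1+10\alpha}\theta\ge\frac{\alpha^2}{2}.$$

The potential starts at $-\mathrm{OPT}\ln|L|$. To bound it above, choose column submatrices $M'_l$ from an optimal solution that together form a nonsingular integer matrix. Fischer's inequality, eigenvalue interlacing and $Y\succeq I$ give

$$\det Y\le\prod_l\det(M_l'^TYM'_l)\le\prod_l w_l\det(M_l'^TM'_l),$$

where the products run over that solution. The potential, and hence the number of iterations, is therefore polynomially bounded. Bit sizes stay polynomial because of the grid and because $zz^T\preceq\alpha Y$.

Finally, try each value $1,2,\dots$ for $\mathrm{OPT}$ with this iteration limit, and keep the first run that stops. ∎

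The *gain* of a label $l$ on a subspace $W$ is $g_l(W)=\dim W-\dim(W\cap U_l^\perp)$.

**Lemma 3.3.** *Assume (1), and let $W$ be a subspace.*

*(a) We have $\operatorname{tr}(WB_l)\le\operatorname{rank}(WB_lW)\le g_l(W)$. In particular, some label has gain at least $\dim W/X$.*

*(b) Let labels arrive by independent Poisson processes with rates $p_l$, where $\sum_lp_lWB_lW\succeq cW$. Let $W_s$ be the intersection of $W$ with all $U_l^\perp$ whose labels arrive by time $s$. Then $e^{cs}\,\mathbb EW_s$ is nonincreasing in the semidefinite order.*

*Proof.* The matrix $W-(W\cap U_l^\perp)$ projects onto $WU_l$. It dominates $WB_lW$, which is a positive contraction with range in $WU_l$. This gives (a). Applied to $W_s$, it gives $\frac d{ds}\mathbb EW_s\preceq-c\,\mathbb EW_s$, which is (b). ∎

## 4. Approximation Algorithm

All asymptotic notation refers to $b\to\infty$, with absolute constants. Set

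$$t=\lceil\ln b\rceil,\quad \lambda=\lceil\ln t\rceil,\quad K=\lceil\ln\lambda\rceil,\quad \sigma=\lambda^4,\quad \kappa=\lambda^{-3},\quad m=\lambda/K^5.$$

The *residual* of a label set $C$ is $\bigcap_{l\in C}U_l^\perp$, and $R(C)$ is its dimension. This dimension and the gains on the residual do not depend on the coordinates. A *sample of duration $s$* contains each label independently with probability $1-e^{-sx_l}$. Equivalently, it consists of the labels that arrive by time $s$ at Poisson rates $x_l$.

**Algorithm 1: MVCA with two samples**

**Input:** an instance of subspace cover.

**Preparation:** compute $x$ by Lemma 3.2. Replace the instance by the direct sum of $b$ copies with disjoint labels, repeating $x$ in each. From now on, $X$ and $r$ refer to this sum, so $X\ge b$ and $r\le e^tX$.

1. Let $C$ be a sample of duration $t-\sigma$.
2. While $R(C)>mX$ and the largest gain exceeds $(1+\kappa)R(C)/X$, add a label of largest gain.
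3. If $R(C)>mX$, add a sample of duration $s=\lceil\ln(R(C)/(mX))\rceil$.
4. While $R(C)>0$, add a label of largest gain.

**Output:** the labels chosen in the copy that uses the fewest.

**Theorem 4.1.** *There is a constant $b_0$ such that, for $b\ge b_0$, Algorithm 1 runs in polynomial time and, with probability at least $4/5$, returns a subspace cover with at most $\rho(b)\,\mathrm{OPT}$ labels. Consequently, for $b\ge b_0$ and every $k$, a randomized polynomial-time algorithm solves the MSLkFP within the factor*

$$\ln b-\ln\ln\ln b+5\ln\ln\ln\ln b+O(1)$$

*with probability at least $3/4$.*

Taking coordinate subspaces gives the same factor for unweighted set cover with sets of size at most $b$.

Let $Q_1,Q_2,Q_3$ be the residuals after Steps 1, 2 and 3. The usual greedy analysis charges about $X\ln m$ labels to Step 4. The next proposition, proved in Section 5, reduces that charge to $O(X)$.

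**Proposition 4.2.** *With probability at least $0.85$, both of the following hold.*

*(a) $\dim Q_1\le100e^\sigma X$.*

*(b) If $\dim Q_2>mX$, then $\dim Q_3=O(mX)$, and every subspace $W\subseteq Q_3$ with $\dim W\ge X$ has a label of gain at least $K\dim W/(2X)$.*

*Proof of Theorem 4.1.* All steps take polynomial time. Rounding the sampling probabilities to polynomially many bits has a negligible effect. Since $X\ge b$, Chebyshev's inequality shows that, with probability $1-o(1)$, the samples have at most $(t-\sigma+1)X$ and $(s+1)X$ labels. Assume this and the conclusions of Proposition 4.2.

Put $\mu=\dim Q_2/X$. Each iteration of Step 2 multiplies $R(C)$ by at most $e^{-(1+\kappa)/X}$.

Suppose $\mu\le m$. Step 2 adds at most $1+X(\sigma+5)/(1+\kappa)\le X(\sigma-\lambda/2+O(1))$ labels. By Lemma 3.3(a), Step 4 adds at most $X(\ln m+O(1))$. Since $2\ln m\le\lambda/2$, the total is at most $X(t-\ln m+O(1))$.

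Suppose $\mu>m$. Step 2 adds at most $X(\sigma+5-\ln\mu)$ labels, and Step 3 adds at most $X(\ln\mu-\ln m+2)$. Step 4 brings $R(C)$ below $X$ within $1+(2X/K)\ln O(m)=O(X)$ iterations, and then needs at most $X$ more. The total is again at most $X(t-\ln m+O(1))$.

The output has at most a $1/b$ fraction of these labels, and $X/b\le(1+1/b)\mathrm{OPT}$. Substituting $t$ and $m$ gives $\rho(b)$. Lemma 3.1 gives the statement for forests. ∎

## 5. Analysis of the Samples

We first show that the matrices $B_l$ behave on $Q_2$ like a weighted set system. The stopping rule of Step 2 then forces most pairs of points in a set to share few other sets. In such a system, the second sample leaves unusually large sets through almost every surviving point.

We use the further parameters

$$D=t^{1/4},\quad \gamma=t^{-1/10},\quad \varepsilon=t^{-1/16},\quad \delta=t^{-1/32},\quad J=\lfloor\lambda/K^2\rfloor.$$

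Note that $\sigma,\kappa^{-1},J,m$ are $t^{o(1)}$. Markov's inequality is used with factor $100$ unless a different failure probability is stated.

We need two known inequalities. For independent bounded random symmetric $d\times d$ matrices $Z_h$, [Tropp, 2012, Lemma 3.4] gives

$$\mathbb E\operatorname{tr}\exp\sum_hZ_h\le\operatorname{tr}\exp\sum_h\ln\mathbb Ee^{Z_h}. \tag{2}$$

Adding a deterministic summand gives

$$\mathbb E\operatorname{tr}\exp\sum_h\big(Z_h-\ln\mathbb Ee^{Z_h}\big)\le d. \tag{3}$$

Next, let $f$ be a function of independent Bernoulli variables with means $p_c$, and suppose that flipping variable $c$ changes $f$ by at most $L_c$. Then [Warnke, 2016, Corollary 6 of the arXiv version] gives

$$\Pr(f\le\mathbb Ef-y)\le\exp\left(-\frac{y^2}{2\sum_cp_cL_c^2+\frac23y\max_cL_c}\right). \tag{4}$$

### 5.1. The First Sample

Let $\bar P_u$ be the expected projection onto the residual of a sample of duration $u$. On the exterior power $\wedge^n\mathbb R^r$, define $G_l=I-\wedge^n(I-B_l)$, so that $0\preceq G_l\preceq I$.

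**Lemma 5.1.** *With probability at least $0.98-o(1)$, the following hold.*

*(a) $\dim Q_1\le100e^\sigma X$.*

*(b) Every $W\subseteq Q_1$ with $\dim W\ge X$ satisfies $e^{2D}\operatorname{tr}(W\bar P_{2D})\ge(1-\eta)\dim W$, where $\eta=O(\sigma D/t)$.*

*(c) For $1\le n\le\varepsilon X$, every unit vector $\psi\in\wedge^nQ_1$ satisfies*

$$\frac1X\sum_lx_l\langle\psi,G_l\psi\rangle\le g_n:=1-e^{-n/X}+O(\varepsilon\sigma/t).$$

*Proof.* Part (a) follows from Lemma 3.3(b) and Markov's inequality.

For (b), split Step 1 into $p=\lfloor(t-\sigma)/(2D)\rfloor$ independent samples of duration $\tau=(t-\sigma)/p\in[2D,4D]$. Let $P_h$ be their residuals, and put $Z_h=-2t(I-P_h)$. Then $\operatorname{tr}(WZ_h)=0$ and $\mathbb Ee^{Z_h}\preceq\bar P_\tau+e^{-2t}I$.

With probability at least $0.99$, the trace in (3) is at most $e^{t+5}X$. By Jensen's inequality, $\operatorname{tr}e^A\ge\dim W\cdot\exp(\operatorname{tr}(WA)/\dim W)$ for every symmetric $A$. Hence

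$$-\frac{\operatorname{tr}(W\ln\mathbb Ee^{Z_1})}{\dim W}\le\frac{t+5}{p}=\tau+\frac{\sigma+5}{p}.$$

Since $-\ln y\ge\tau+1-e^\tau y$, we obtain (b) with $\tau$ in place of $2D$. Lemma 3.3(b) then gives (b).

For (c), condition on the number $N_1$ of arrivals in Step 1. It is at least $(t-\sigma-1)X$ with probability $1-o(1)$, and the arriving labels $l_h$ are independent with law $x/X$. Put $Z_h=-tG_{l_h}$ and $\bar G=\sum_lx_lG_l/X$. Then $Z_h\psi=0$, and convexity gives $\mathbb Ee^{Z_h}\preceq I-(1-e^{-t})\bar G$.

Apply (3), operator monotonicity of the logarithm and Jensen's inequality. Except with probability $e^{-\varepsilon X}$, all such $\psi$ satisfy

$$-N_1\ln\big(1-(1-e^{-t})\langle\psi,\bar G\psi\rangle\big)\le\ln\binom rn+\varepsilon X\le nt+O(\varepsilon X\lambda).$$

Rearranging and taking a union bound over $n$ proves (c). ∎

From now on, fix an outcome of Steps 1 and 2 for which Lemma 5.1 holds and $\mu=\dim Q_2/X>m$. Then

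$$1\le\mu\le100e^\sigma,\qquad g_l(Q_2)\le(1+\kappa)\mu\quad\text{for all }l. \tag{5}$$

### 5.2. A Pool of Labels

Run fresh Poisson processes with rates $x_l$ during $[0,D]$. Call the arrivals *items* and their collection the *pool*. Write $B_a$ and $U_a$ for the matrix and subspace of the label of item $a$.

Give each item an independent Poisson clock of rate $1/D$. The items that ring by time $s$ form a sample of duration $D(1-e^{-s/D})\le s$. We may therefore couple Step 3 so that it contains all their labels.

Let $e_2(A)$ be the second elementary symmetric function of the eigenvalues of $A$.

**Lemma 5.2.** *With probability at least $0.99-o(1)$, the pool size $N$ satisfies $|N-DX|\le X$, and there is a subspace $H\subseteq Q_2$ of codimension at most $\kappa X$ with the following properties.*

*(a) $\frac1D\sum_aHB_aH\succeq(1-\gamma)H$.*

*(b) Every $W\subseteq H$ of dimension $n\le\varepsilon X$ satisfies*

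$$\frac1D\sum_ae_2(WB_aW)\ge\frac{n^2}{2X}-\kappa\varepsilon^2X.$$

*Proof.* Chebyshev's inequality gives the bound on $N$. Condition on $N$, and compress all matrices to $Q_2$. By (2),

$$\mathbb E\operatorname{tr}\exp\Big(-\gamma\sum_aB_a\Big)\le\mu X\exp\big(-(D-1)(\gamma-\gamma^2/2)\big).$$

So the expected number of eigenvalues of $\frac1D\sum_aB_a$ below $1-\gamma$ is at most $\mu Xe^{1-\gamma^2D/2}=o(\kappa X)$. Let $H$ be the span of the other eigenvectors. Markov's inequality bounds its codimension, and (a) holds.

For (b), put $\theta=D^{-1/2}$ and apply (3) to the matrices $\theta G_a$ compressed to $\wedge^nQ_2$. Lemma 5.1(c) gives $\mathbb Ee^{\theta G_a}\preceq(1+(e^\theta-1)g_n)I$, and $\ln\dim\wedge^nQ_2=O(\varepsilon X\sigma)$. Except with probability $e^{-\varepsilon X}$, every unit $\psi\in\wedge^nQ_2$ therefore satisfies

$$\frac1D\sum_a\langle\psi,G_a\psi\rangle\le\frac{N(e^\theta-1)g_n+O(\varepsilon X\sigma)}{\theta D}\le X(1-e^{-n/X})+O\Big(\frac{\varepsilon X\sigma}{\sqrt D}\Big).$$

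Take a union bound over $n$. If $\psi$ is the wedge of an orthonormal basis of $W$, Bonferroni's inequality gives

$$\langle\psi,G_a\psi\rangle=1-\det(I-WB_aW)\ge\operatorname{tr}(WB_a)-e_2(WB_aW).$$

Together with (a), this bounds the sum in (b) below by $n^2/(2X)-O(\varepsilon X(\gamma+\varepsilon^2+\sigma/\sqrt D))$. The error is $o(\kappa\varepsilon^2X)$. ∎

### 5.3. From Matrices to a Set System

**Lemma 5.3.** *There are positive semidefinite matrices $F_\omega$, indexed by the subsets $\omega$ of the pool and summing to $I$, such that with probability at least $0.98$,*

$$\sum_a\Big\|Q_2\Big(\sum_{\omega\ni a}F_\omega-B_a\Big)Q_2\Big\|_1\le t^{-1/9}\mu X,\qquad \sum_\omega\operatorname{tr}(Q_2F_\omega)\Big(\frac{|\omega|}D-1\Big)^2\le t^{-1/5}\mu X.$$

*Proof.* Write $Q=Q_2$ and $R=\mu X$.

*Construction.* Build a tree by processing the items in order of arrival. Item $a$ creates three branches:

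- *in*, with matrix $B_a$;
- *out*, with matrix $I-B_a$;
- *stop*, with matrix $(2B_a-2B_a^2)^{1/2}$, which ends in a leaf.

The squares of these three matrices sum to $I$. At each node, let $T$ be the product along its path, with the latest factor on the left. Let $F_\omega$ be the sum of $T^TT$ over the leaves whose set of *in* items is $\omega$. Then $\sum_\omega F_\omega=I$.

Put $\Psi_u(Z)=\sum T^TZT$, summing over all sequences of *in* and *out* choices for the items before time $u$. If $a$ arrives at time $u$, then $\sum_{\omega\ni a}F_\omega=\Psi_u(B_a^2)$.

Let $M_u$ be the ordered product of the matrices $I-B_l$ over the arrivals of a sample of duration $u$. Let $\mathcal J(Z)=\sum_lx_lB_lZB_l$. This map is positive and satisfies $\mathcal J(I)\preceq I$. Averaging over the Poisson arrivals and using (1), we get

$$\mathbb E[M_u^TZM_u]=e^{u(\mathcal J-2)}(Z),\qquad \mathbb E\Psi_u(Z)=e^{2u(\mathcal J-1)}(Z).$$

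Consequently,

$$\mathbb E[M_u^TM_u]\preceq e^{-u}I,\qquad \mathbb E\Psi_u(Z)=e^{2u}\,\mathbb E[M_{2u}^TZM_{2u}]. \tag{6}$$

*A commutator bound.* Put $f(u)=e^u\operatorname{tr}(Q\bar P_u)/R$ and $h=1-f-f'$. The function $f$ is nonincreasing, with $f(0)=1$ and $f(2D)\ge1-\eta$. Thus $h\ge0$ and $\int_0^{2D}h\le(2D+1)\eta$.

Let $P$ be the residual of the sample defining $M=M_u$, and let $\Pi_l=P-(P\cap U_l^\perp)$. Differentiating $\bar P_u$ gives

$$\sum_lx_l\mathbb E\|\Pi_lQ\|^2=e^{-u}R(f-f').$$

Take either $T_l=MB_l$ for all $l$, or $T_l=B_lM$ for all $l$. In both cases, (1) and (6) give $\sum_lx_l\mathbb E\|T_lQ\|^2\le e^{-u}R$. The identities $PM=P$, $\Pi_lM=\Pi_l$ and $\Pi_lB_l=PB_l$ give $\sum_lx_l\Pi_lT_l=P$. Expanding the square,

$$0\le\sum_lx_l\mathbb E\|(T_l-\Pi_l)Q\|^2=\sum_lx_l\mathbb E\|T_lQ\|^2-e^{-u}R(1-h)\le e^{-u}Rh.$$

It follows that

$$\sum_lx_l\mathbb E\|(B_lM-MB_l)Q\|^2\le4e^{-u}Rh,\qquad \sum_lx_l\mathbb E\|MB_lQ\|^2\ge e^{-u}R(1-h). \tag{7}$$

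*The first estimate.* For the products $T$ defining $\Psi_u$, stack the matrices $B_lTQ$ into one matrix $Y_l$, and the matrices $TB_lQ$ into $Y'_l$. Then $Y_l^TY_l=Q\Psi_u(B_l^2)Q$ and $Y_l'^TY'_l\preceq QB_lQ$. Therefore

$$\|Q(\Psi_u(B_l^2)-B_l)Q\|_1\le\|Y_l-Y'_l\|\big(\|Y_l\|+\|Y'_l\|\big)+\operatorname{tr}(QB_l)-\|Y'_l\|^2.$$

Each of $\|Y_l\|^2$, $\|Y'_l\|^2$ and $\|Y_l-Y'_l\|^2$ is linear in the map $\Psi_u$. By (6), their expectations can be computed with the single matrix $e^uM_{2u}$ in place of the stack of products $T$.

By (7) and Cauchy–Schwarz, the $x$-weighted sum of the expected right-hand sides is at most $R(4\sqrt{h(2u)}+h(2u))$. Integrating over the arrival time $u\in[0,D]$, the first sum in the lemma has expectation $O(D\sqrt\eta R)=t^{-1/8+o(1)}R$.

*The second estimate.* Put $q_\omega=\operatorname{tr}(QF_\omega)$. Since $\mathbb E\sum_a\operatorname{tr}(QB_a)=DR$, the first estimate gives

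$$\mathbb E\sum_\omega q_\omega|\omega|\ge DR(1-O(\sqrt\eta)).$$

Counting pairs of *in* branches gives

$$\mathbb E\sum_\omega q_\omega|\omega|(|\omega|-1)=2\iint_{0<u<u'<D}\operatorname{tr}\Big(Q\,e^{2u(\mathcal J-1)}\mathcal Je^{2(u'-u)(\mathcal J-1)}\mathcal J(I)\Big)\le D^2R.$$

The last inequality holds because every map involved is positive and sends $I$ to a matrix $\preceq I$. So the second sum in the lemma has expectation $O(1/D+\sqrt\eta)R=O(t^{-1/4})R$. Markov's inequality completes both estimates. ∎

Fix a pool for which Lemmas 5.2 and 5.3 hold. Diagonalize each $HF_\omega H$. Each positive eigenvalue, counted with multiplicity, defines a *point* $i$. Its *mass* $q_i$ is that eigenvalue, $v_i\in H$ is the unit eigenvector, and $\omega_i=\omega$. Thus $\sum_iq_iv_iv_i^T=H$. Put

$$d_i=|\omega_i|/D,\qquad A_a=HB_aH,\qquad \tilde A_a=\sum_{i:\,a\in\omega_i}q_iv_iv_i^T.$$

Call $i$ *irregular* if $|d_i-1|>\delta$, or if some $a\in\omega_i$ has $\operatorname{tr}\tilde A_a>(1+2\kappa)\mu$. By (5), any such item has $\operatorname{tr}\tilde A_a\le(2/\kappa)\|\tilde A_a-A_a\|_1$. The irregular points therefore have total mass at most

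$$(t^{-1/5}\delta^{-2}+2t^{-1/9}/\kappa)\mu X\le\gamma\mu X.$$

Let $S_a$ be the set of regular points $i$ with $a\in\omega_i$. Then $q(S_a)\le(1+2\kappa)\mu$. With $|Z|=(Z^2)^{1/2}$, define

$$\hat A_a=\sum_{i\in S_a}q_iv_iv_i^T,\qquad \Delta=\sum_a|\tilde A_a-A_a|+\sum_{i\text{ irregular}}q_i(1+d_i)v_iv_i^T.$$

Since $1+d_i\le3+(d_i-1)^2$, we have $\operatorname{tr}\Delta\le4\gamma\mu X$. For $W\subseteq H$, put $q_W(i)=q_i\langle v_i,Wv_i\rangle$. By the definition of $\Delta$,

$$\max\Big\{q_W(\text{irregular}),\ \sum_a\big(q_W(S_a)-\operatorname{tr}(WA_a)\big)_+,\ \frac1D\sum_a\|W(\hat A_a-A_a)W\|_1\Big\}\le\operatorname{tr}(W\Delta). \tag{8}$$

### 5.4. Conflicting Points

Let $w(i,j)=|\{a:i,j\in S_a\}|/D$. Two points *conflict* if $w(i,j)\ge\delta$. In particular, a regular point conflicts with itself. Let $\Gamma(i)$ be the set of points that conflict with $i$. Since $\sum_jq_jw(i,j)\le2\mu$, we have $q(\Gamma(i))\le2\mu/\delta$.

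**Lemma 5.4.** *Let $c_a=\mu^{-2}\sum_{i\in S_a}q_i\,q(S_a\cap\Gamma(i))$. Then $\frac1D\sum_ac_a=O(\kappa X)$.*

*Proof.* Put $\phi_a(i)=\langle v_i,A_av_i\rangle\in[0,1]$. Draw $n=\lfloor\varepsilon X\rfloor$ independent points with law $q/\dim H$, and discard every draw that conflicts with another. The expected number discarded is $O(n\varepsilon/\delta)$.

Let $\Theta=\sum v_iv_i^T$ over the remaining draws, and let $W$ be its spectral subspace for the eigenvalues at least $1-\kappa$. The Gram matrix of these vectors has the same nonzero eigenvalues as $\Theta$. Its expected squared Frobenius distance from the identity is at most $n^2/\dim H=O(\varepsilon n)$. Therefore

$$\mathbb E\dim W\ge n-O(n\varepsilon/\delta+n\varepsilon/\kappa^2)\ge(1-\kappa)n.$$

We have $W\preceq\Theta/(1-\kappa)$, and $e_2$ is monotone on positive semidefinite matrices. Hence

$$(1-\kappa)^2e_2(WA_aW)\le e_2(A_a^{1/2}\Theta A_a^{1/2})\le\sum_{\{i,j\}}\phi_a(i)\phi_a(j),$$

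where the sum runs over pairs of remaining draws. Take expectations and use Lemma 5.2(b) and $\dim H\ge(1-\kappa)\mu X$. This gives

$$\frac1D\sum_a\sum_{i,\ j\notin\Gamma(i)}q_iq_j\phi_a(i)\phi_a(j)\ge(1-O(\kappa))\mu^2X.$$

By (5), the same sum over all pairs is $\frac1D\sum_a(\operatorname{tr}A_a)^2\le(1+O(\kappa))\mu^2X$. So the conflicting pairs contribute $O(\kappa)\mu^2X$.

It remains to replace $\phi_a$ by membership in $S_a$. Since $\operatorname{rank}A_a\le(1+\kappa)\mu$,

$$\sum_{i\in S_a}q_i(1-\phi_a(i))\le\operatorname{tr}(A_a-A_a^2)+\|\hat A_a-A_a\|_1\le(1+\kappa)\mu-\operatorname{tr}A_a+\|\hat A_a-A_a\|_1.$$

Summed over $a$ and divided by $D$, this is $O(\kappa\mu X)$, by Lemma 5.2(a) and (8) with $W=H$. To finish, multiply

$$1\le\phi_a(i)\phi_a(j)+(1-\phi_a(i))+(1-\phi_a(j))$$

by $q_iq_j/(D\mu^2)$, and sum over all $a$ and all conflicting $i,j\in S_a$. ∎

### 5.5. The Second Sample

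Run the clocks for $s\le\sigma+6$ rounds of unit length. Initially, every regular point is *active* and has multiplier $y_i=1$. Irregular points are inactive and have multiplier $0$. The *weight* of a point is $q_iy_i$. Each round has two parts.

1. Every active point in the set $S_a$ of an item that rings becomes inactive and gets multiplier $0$. The multipliers of the other active points are multiplied by $e$.
2. While the active points of some $S_a$ have total weight above $\lambda\mu$, put $a$ in a set $\mathcal A$ and make those points inactive.

The multiplier of an inactive point never changes. This process is used only in the analysis.

Before each round, every $S_a$ has active weight at most $\lambda\mu$. Its total weight therefore never exceeds $3\lambda s\mu\le\lambda^6\mu$. Put $\zeta=\lambda^{6J}\le e^{6\lambda/K}=t^{o(1)}$.

For a set $S$ of points, let $Z_n(S)$ be the sum of $\prod_p(q_py_p/\mu)$ over the ordered $n$-tuples of pairwise nonconflicting points $p\in S$. Define

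$$z_a=Z_J(S_a),\qquad z_a^{ij}=Z_{J-1}\big(S_a\setminus(\Gamma(i)\cup\Gamma(j))\big),\qquad \Phi_{ij}=\frac1D\sum_{a:\,i,j\in S_a}z_a^{ij}.$$

Both $z_a$ and $z_a^{ij}$ are always at most $\zeta$.

**Lemma 5.5.** *After the last round, the following hold.*

*(a) $\mathbb E|\mathcal A|\le2X/\lambda$, and $\mathbb Ez_a\le2$ for every $a$.*

*(b) There are numbers $\beta_i\ge0$, independent of the clocks, with $\sum_iq_i\beta_i=O(J^2\kappa\mu X)$ and*

$$\Pr\big(\Phi_{ij}<w(i,j)-\beta_i-\beta_j-K^{-2}\big)\le\exp(-t^{1/40})\quad\text{for all }i,j.$$

*Proof.* Take a nonconflicting tuple of at most $J$ points, of which $n$ are active. One round multiplies the conditional expectation of its product of multipliers by $\exp(n-|\bigcup_p\omega_p|/D)$, where the union is over its active points. By regularity and the absence of conflicts, this factor lies in

$$[e^{-J\delta},\,e^{J^2\delta}]. \tag{9}$$

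Thus $\mathbb Ez_a\le(1+2\kappa)^Je^{sJ^2\delta}\le2$, and the expected total weight is at most $2\mu X$. The items of $\mathcal A$ account for disjoint sets of points, each of weight above $\lambda\mu$. This proves (a).

For (b), put $u_a=1+2\kappa-q(S_a)/\mu\ge0$ and $c_{a,i}=q(S_a\cap\Gamma(i))/\mu$. Since $\frac1D\sum_aq(S_a)\ge(1-\delta)(\dim H-\gamma\mu X)$, we have $\frac1D\sum_au_a=O(\kappa X)$.

Initially, all $(J-1)$-tuples in $S_a$ together contribute $(q(S_a)/\mu)^{J-1}\ge1-Ju_a$. Subtracting the forbidden tuples and using $(1+2\kappa)^J\le2$ gives

$$z_a^{ij}\ge1-Ju_a-J^2c_a-2Jc_{a,i}-2Jc_{a,j}.$$

So initially $\Phi_{ij}\ge w(i,j)-\beta_i-\beta_j$, where

$$\beta_i=\frac1D\sum_{a:\,i\in S_a}(Ju_a+J^2c_a+2Jc_{a,i}).$$

The bound on $\sum_iq_i\beta_i$ follows from Lemma 5.4 and $\sum_{i\in S_a}q_ic_{a,i}=\mu c_a$.

Now condition on the state before a round. Items ring independently, each with probability at most $1/D$. Changing whether item $c$ rings changes the next value of $\Phi_{ij}$ by at most

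$$L_c=3J\zeta\sum_{p\in S_c\setminus\Gamma(i),\ p\text{ active}}w(i,p)\,\frac{q_py_p}{\mu}.$$

The bound on the active weight of $S_c$ gives $L_c\le3J\zeta\lambda\delta$. The same bound for the sets containing $i$ gives $\frac1D\sum_cL_c\le3J\zeta\lambda(1+\delta)^2$. Thus both $\max_cL_c$ and $\frac1D\sum_cL_c^2$ are at most $\delta t^{o(1)}$.

By (9), the conditional mean of $\Phi_{ij}$ falls by at most $2J\delta\zeta\le1/(2sK^2)$. By (4), a further loss of $1/(2sK^2)$ has probability at most $\exp(-t^{1/32-o(1)})$. A union bound over the $s$ rounds proves (b). ∎

### 5.6. Proof of Proposition 4.2

Let $Q'$ be the intersection of $H$ with $U_a^\perp$ over all items that rang. Then $Q_3\cap H\subseteq Q'$. By Lemmas 3.3(b) and 5.2(a),

$$\mathbb EQ'\preceq e^{-(1-\gamma)s}H\preceq(2m/\mu)H.$$

Call a conflicting pair $(i,j)$ *bad* if the event in Lemma 5.5(b) occurs. The sum of $q_iq_j$ over all conflicting pairs is at most $2\mu^2X/\delta=e^{O(\sigma)}X$. Six applications of Markov's inequality give, with probability at least $0.94$,

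$$\begin{gathered}
\dim Q'=O(mX),\qquad \operatorname{tr}(Q'\Delta)=O(\gamma mX),\qquad \sum_iq_{Q'}(i)\beta_i=O(X/K^9),\\
|\mathcal A|=O(X/\lambda),\qquad \frac1D\sum_az_a=O(X),\qquad \sum_{(i,j)\text{ bad}}q_iq_j=o(X/K).
\end{gathered} \tag{10}$$

Here we used $J^2\kappa m\le K^{-9}$. Including Lemmas 5.1–5.3, the total failure probability is at most $0.11+o(1)$. Assume (10). Then $\dim Q_3\le\dim Q'+\kappa X=O(mX)$.

Let $W_0\subseteq Q_3$ have dimension at least $X$. Put $W=W_0\cap H\subseteq Q'$ and $\dim W=\theta X$, so that $\theta\ge\dim W_0/(2X)\ge1/2$. By Lemma 3.3(a), it suffices to find an item with $\operatorname{rank}(WA_aW)>K\theta$. Suppose that there is none.

Define $\pi(i,j)=q_iq_j\langle v_i,Wv_j\rangle^2$. Both marginals of $\pi$ equal $q_W$, its total mass is $\theta X$, and $\pi(i,j)\le q_W(i)q_j\le q_iq_j$. By (8), Cauchy–Schwarz and Lemma 5.2(a),

$$\sum_{i,j}\pi(i,j)w(i,j)=\frac1D\sum_a\|W\hat A_aW\|^2\ge\frac1D\sum_a\frac{(\operatorname{tr}WA_a)^2}{K\theta}-2\operatorname{tr}(W\Delta)\ge(1-o(1))\frac{\theta X}K. \tag{11}$$

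Every inactive regular point lies in some $S_a$ such that $a$ rang or $a\in\mathcal A$. In the first case $\operatorname{tr}(WA_a)=0$, and in the second $\operatorname{tr}(WA_a)\le K\theta$. By (8) and (10),

$$q_W(\text{inactive})\le K\theta|\mathcal A|+2\operatorname{tr}(W\Delta)=o(\theta X/K). \tag{12}$$

Since $w\le2$, every pair satisfies

$$\mathbf 1[j\in\Gamma(i),\ j\text{ active}]\,\Phi_{ij}\ge w(i,j)-\delta-K^{-2}-\beta_i-\beta_j-2\cdot\mathbf 1[j\text{ inactive}]-2\cdot\mathbf 1[(i,j)\text{ bad}].$$

Summing against $\pi$ and using (10)–(12), we obtain

$$\sum_i\ \sum_{j\in\Gamma(i)\text{ active}}\pi(i,j)\Phi_{ij}\ge(1-o(1))\frac{\theta X}K. \tag{13}$$

Fix $i\in S_a$. Insert an active point $j\in S_a\cap\Gamma(i)$ at any of the $J$ positions of a tuple counted by $z_a^{ij}$. The result is a tuple counted by $z_a$. No tuple arises twice, because $j$ is its only entry in $\Gamma(i)$. Active points have $y_j=e^s\ge\mu/m$, so

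$$z_a\ge\frac Jm\sum_{j\in S_a\cap\Gamma(i)\text{ active}}q_jz_a^{ij}.$$

Multiply by $q_W(i)/D$, and sum over $a$ and $i\in S_a$. By (13),

$$\frac1D\sum_az_aq_W(S_a)\ge(1-o(1))\frac Jm\cdot\frac{\theta X}K=(1-o(1))K^2\theta X.$$

On the other hand, (8) and (10) give

$$\frac1D\sum_az_aq_W(S_a)\le\frac{K\theta}D\sum_az_a+\zeta\operatorname{tr}(W\Delta)=O(K\theta X).$$

Since $K\to\infty$, these bounds contradict each other for large $b$. ∎

## 6. Conclusion

For large $b$ and every $k$, two random samples combined with greedy selection approximate the MSLkFP within $\ln b-(1-o(1))\ln\ln\ln b$. The proof assumes unit label costs, and the threshold on $b$ is too large for practical use. We leave open a deterministic version, weighted labels, and the gap between our saving and the $O(\ln\ln b)$ saving allowed by the hardness of set cover.
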